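# Circumnavigation with a Linearly Filtered Range Rate: Convergence, Escape, and Spurious Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Muse, Casbeer and Kingston gave a smooth and a saturated algorithm that steer a UAV around an unknown static target using range and range rate. They suggested that a stable linear filter can supply the range rate. This paper asks which filters preserve the global behavior of these algorithms, assuming noise-free range measurements.

For the smooth algorithm, every strictly positive real filter, once fast enough, gives convergence from every initial state under any attenuation of its output. No filter that fails to be positive real has this property. With a second-order all-pole filter started at rest, however fast, a UAV launched far enough away escapes with range of order $t^{1/3}$. With a backward difference, infinitely many attracting orbits appear, at asymptotically equally spaced ranges. For the saturated algorithm with a fast filter started at rest, the curvature of the magnitude response at zero frequency, when nonzero, decides whether the capture range is finite. When it is finite, it is found up to a bounded error.

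**Keywords:** Circumnavigation, UAV, positive real filter, delayed feedback

## I. Introduction

An unmanned aerial vehicle (UAV) without GPS may still be able to measure its distance to a target. Orbiting the target with so little information is known as range-based circumnavigation. In [1], two algorithms were proposed for this task. Both compare the range rate with the rate obtained by flying along a tangent to a prescribed circle, and their main feature is convergence from arbitrary initial states. A footnote in [1] proposes to obtain the range rate from a stable linear filter. The resulting closed loop is not analyzed there.

Later guarantees were obtained by changing the algorithm. In [2], a bounded variant was combined with a sliding-mode estimator that is frozen inside the circle and reset on exit. In [3], a PD-like law was combined with a sliding-mode filter, and it was observed that earlier uses of first-order and washout filters lack a rigorous justification. The closest positive result is [4], which extends an earlier dynamic output feedback design cited there. A first-order filter of the derivative of the squared range is built into a barrier-based law, and almost global convergence in an annulus is proved. Each of these works treats one chosen estimator.

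This paper keeps the algorithms of [1] unchanged and asks which linear filters work. The contributions are as follows.

1. For the smooth algorithm, we ask for global convergence for all sufficiently short filter time scales and all attenuations of the filter output. Strict positive realness is sufficient and positive realness is necessary. The lower bound on the gain in [1] is not needed.
2. Under a nondegeneracy condition on the filter and a mild condition on its initial state, a distant UAV either escapes or approaches slowly, by an explicit power law. For a first-order filter the approach time is cubic in the initial range.
3. A backward difference creates infinitely many attracting orbits. They capture most distant initial ranges, unless the initial estimate is close to the full closing speed.
4. For the saturated algorithm with a fast filter started at rest, the magnitude response matters in place of the phase, and a sharp capture range is obtained apart from one degenerate case.

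Several of the underlying ideas come from other areas. Replacing a velocity by a passively filtered position is classical in robotics [5]. The dependence of a slow drift on the filter phase at the rotation frequency is known from false lock in phase-locked loops [6] and from the chemotaxis of circling cells [7]. The backward difference acts as the delayed feedback of Pyragas [8], and infinitely many stable fast oscillations are known for delayed Duffing oscillators [9]. To my knowledge, the four results above are new.

Sections II and III describe the problem and the algorithms. Section IV studies the motion far from the target. Section V treats rational filters, Section VI the backward difference, and Section VII the saturated algorithm. Section VIII gives examples, and Section IX concludes.

## II. Problem Statement

The UAV is a unicycle with speed $V$ and turn rate $\omega$. Let $r$ be the range, and let $\theta$ be the counterclockwise angle from the direction of the target to the heading. Then
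$$\dot r=-V\cos\theta,\qquad \dot\theta=\omega+\frac{V\sin\theta}{r}. \tag{1}$$
We assume the following:

1. The target is static, and $V$ is constant and known.
2. The range is measured exactly, and the range rate is replaced by an estimate $v$.

**Definition 2.1.** A *filter* is a stable, strictly proper, real rational function $H$ with $H(0)=1$. It is *positive real* (PR) if $\operatorname{Re}H(j\mu)\ge0$ for all real $\mu$. It is *strictly positive real* (SPR) if $H(s-\lambda)$ is stable and satisfies this inequality for some $\lambda>0$.

Equivalently, $H$ is SPR if $\operatorname{Re}H(j\mu)>0$ for all $\mu$ and $\lim_{\mu\to\infty}\mu^2\operatorname{Re}H(j\mu)>0$ [10, Lemma 6.1].

Let $(A,B,C)$ be a minimal realization of $H$. For a time scale $\tau>0$ and an attenuation $\gamma\in(0,1]$, the estimate is
$$\tau\dot\xi=A\xi+B\dot r,\qquad v=\gamma C\xi. \tag{2}$$
In the variable $\tau\xi-Br$, this uses only $r$. The filter *starts at rest* if $\xi(0)=0$. We also consider the backward difference
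$$v(t)=\frac{r(t)-r(t-h)}{h}, \tag{3}$$
with a $V$-Lipschitz range history on $[-h,0]$.

## III. Algorithm

Let $r_d>0$. Put $\ell=\sqrt{r^2-r_d^2}$ for $r\ge r_d$, and $\ell=0$ otherwise. Both algorithms of [1] apply $\omega=0$ for $r<r_d$. For $r\ge r_d$, with $v$ in place of $\dot r$, they read
$$\omega=-2k\,(V\ell+rv),\qquad k>0, \tag{4}$$
$$\omega=-k_s\operatorname{sign}(V\ell/r+v),\qquad k_s>V/r_d. \tag{5}$$
On a switching surface, $\omega$ may take any value between its one-sided limits. All results hold for every such solution. With $v=\dot r$, the orbit produced by (4) is $\theta=\pi/2$, $r=r_a$, where
$$r_a^2=\tfrac12\Big(r_d^2+\sqrt{r_d^4+1/k^2}\Big).$$

Until Section VIII, units are chosen so that $V=1$ and $2k=1$. Then $r_a$ is the solution of $r\ell=1$. We write $y=\dot r$, and use $K$ and $c$ for positive constants that may change from line to line.

From (1),
$$\frac{d}{dt}(r\sin\theta)=-\omega ry,\qquad \dot y=\sin\theta\Big(\omega+\frac{\sin\theta}{r}\Big). \tag{6}$$
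Define $E=\ell^3/3-r\sin\theta$. This function is bounded below and tends to infinity with $r$. Under (4), for almost all $t$,
$$\dot E=\begin{cases}-r^2yv,& r>r_d,\\ 0,& r\le r_d.\end{cases} \tag{7}$$

## IV. Looping Motion

If $v\equiv0$ in (4), then $E$ is conserved, and a distant UAV flies small clockwise loops. We use the frequency $\nu$ and the phase $\varphi$ of these loops as coordinates. Below, $O_*(\nu^{-i})$ means $\nu^{-i}$ times a smooth function of $(1/\nu,\varphi)$, smooth up to $1/\nu=0$ and periodic in $\varphi$. Such remainders may be differentiated.

**Lemma 4.1.** For large $r$ there are smooth coordinates $(\nu,\varphi)$ in which
$$r=R(\nu,\varphi)=\nu+\frac{r_d^2/2-\sin\varphi}{\nu}+O_*(\nu^{-3}),\qquad y=\nu R_\varphi=-\cos\varphi+O_*(\nu^{-4}), \tag{8}$$
and, under (4) with any signal $v$,
$$\dot\nu=v\big(\cos\varphi+O_*(\nu^{-2})\big),\qquad \dot\varphi=\nu+\nu v\big(1+O_*(\nu^{-2})\big). \tag{9}$$

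*Proof:* Put $\Omega=(3E)^{1/3}$, $\varepsilon=1/\Omega$ and $\ell=\Omega L$. Then
$$L^3-3\varepsilon^2\sqrt{L^2+r_d^2\varepsilon^2}\,\sin\theta=1.$$
By the implicit function theorem, $L=1+\varepsilon^2\sin\theta+O(\varepsilon^4)$, smoothly in $(\varepsilon^2,\theta)$. Hence
$$r=\Omega\big[1+\varepsilon^2(\sin\theta+r_d^2/2)+O(\varepsilon^4)\big],\qquad \Lambda:=\ell-\frac{\sin\theta}{r}=\Omega\big[1+O(\varepsilon^4)\big].$$
Integrating at fixed $\Omega$, define
$$\frac{2\pi}{\nu}=\int_0^{2\pi}\frac{d\theta}{\Lambda},\qquad \varphi=-\nu\int_0^\theta\frac{d\theta'}{\Lambda}.$$
Then $\nu=\Omega[1+O(\varepsilon^4)]$ and $\varphi=-\theta+O(\varepsilon^4)$, with smooth remainders. Now (9) follows from $\dot\theta=-\Lambda-rv$ and $\dot\Omega=(r/\Omega)^2v\cos\theta$. The value $y=-\cos\theta$ does not depend on $v$, so it can be computed with $v=0$. This gives $y=\nu R_\varphi$ and completes (8). ∎

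The polar angle of the UAV about the target changes at the rate $-\sin\theta/r$. By the expansions above, its mean over a loop with $v\equiv0$ is $\frac12\nu^{-3}+O(\nu^{-5})$. Thus the loops travel slowly counterclockwise around the target, opposite to the intended direction.

The next lemma shows that a distant UAV makes almost no progress while $v$ stays away from $-1$.

**Lemma 4.2.** Under (4), suppose that $r>r_d$, $1+v\ge\sigma>0$ and $|\dot v|\le M$ on $[t_0,t_1]$. Then
$$|r(t_1)^2-r(t_0)^2|\le K(1+t_1-t_0),$$
where $K$ depends only on $\sigma$, $M$ and $r_d$.

*Proof:* Since $\dot\theta=-r(1+v)+O(1)$, we have $\frac{d}{dt}\frac{\sin\theta}{1+v}=r\dot r+O(1)$. Integrate this identity. ∎

Now fix $H$ and $\tau$. Put $G(s)=H(\tau s)$, $A_\tau=A/\tau$ and $B_\tau=B/\tau$, and let $d$ be the relative degree of $H$. Let $\Xi(\nu,\varphi)$ be the periodic response of the filter to a loop, so that $\nu\Xi_\varphi=A_\tau\Xi+B_\tau y$. Put $\eta=\xi-\Xi$.

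**Lemma 4.3.** Under (2) and (4),
$$C\Xi=-\operatorname{Re}\big[G(j\nu)e^{j\varphi}\big]+O(\nu^{-d-4}), \tag{10}$$
$$\dot\eta=A_\tau\eta+v\big(B_\tau\cos\varphi+O(\nu^{-1})\big). \tag{11}$$
The remainder in (10) is also $O(\nu^{-4})$ uniformly in $\tau$.

*Proof:* The function $y=\nu R_\varphi$ has zero mean. In terms of its Fourier coefficients,
$$\Xi=\sum_{n\ne0}(jn\nu I-A_\tau)^{-1}B_\tau\,y_n(\nu)e^{jn\varphi}.$$
With (8), this gives (10). The uniform bound follows because $\sup_\mu|G(j\mu)|$ does not depend on $\tau$. The series also gives $\Xi=-\nu^{-1}B_\tau\sin\varphi+O_*(\nu^{-2})$. Differentiating $\Xi$ along (9) yields (11). ∎

## V. Main Result

**Definition 5.1.** A filter $H$ is *admissible* if there is $\tau_0>0$ such that, for all $\tau<\tau_0$ and all $\gamma\in(0,1]$, every solution of (1), (2), (4) satisfies $r\to r_a$ and $\theta\to\pi/2$ modulo $2\pi$.

**Theorem 5.2.** Every SPR filter is admissible, and every admissible filter is PR. Consequently, $H$ and all sufficiently close filters of the same order are admissible if and only if $H$ is SPR.

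The second theorem describes the unattenuated loop at any fixed time scale.

**Theorem 5.3.** Consider (1), (2), (4) with $\gamma=1$ and any $\tau>0$. Let $m$ be the even number in $\{d,d+1\}$, and suppose that
$$\kappa:=\lim_{\nu\to\infty}\nu^m\operatorname{Re}G(j\nu)\neq0.$$
Fix $\xi(0)$ with $\inf_{t\ge0}Ce^{A_\tau t}\xi(0)>-1$, for example $\xi(0)=0$. The following hold for all sufficiently large $r_0=r(0)$ and every initial heading.

(a) If $\kappa<0$, then
$$r(t)\sim\Big(\frac{m+1}{2}|\kappa|\,t\Big)^{1/(m+1)}\qquad\text{as }t\to\infty.$$

(b) If $\kappa>0$, the UAV reaches a range $r_*$ that is independent of $r_0$. The first such time is asymptotic to $\dfrac{2r_0^{m+1}}{(m+1)\kappa}$ as $r_0\to\infty$.

If $H$ has no zeros, its denominator has positive coefficients, so $\kappa$ has the sign $(-1)^{\lfloor d/2\rfloor}$. Thus (a) applies to every all-pole filter of order $2$ or $3$ modulo $4$.

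The proofs use two lemmas. For the first, let $H$ be SPR. The Kalman–Yakubovich–Popov lemma [10, Lemma 6.3] provides $P=P^T>0$ and $\lambda>0$ with $PA+A^TP\le-\lambda P$ and $PB=C^T$. Put
$$S=\tfrac\tau2\xi^TP\xi,\qquad W=E+\gamma r^2S.$$
Then $\dot S\le-\lambda S/\tau+yC\xi$, and (7) gives
$$\dot W\le-\gamma\Big(\frac\lambda\tau-\frac2{r_d}\Big)r^2S\qquad\text{for }r>r_d. \tag{12}$$
Inside the disc $r\le r_d$ the control is off while the filter keeps running, so $W$ may increase.

**Lemma 5.4.** If $H$ is SPR, there is $\tau_0\in(0,\lambda r_d/2)$ such that, for $\tau<\tau_0$ and $\gamma\in(0,1]$, every solution eventually stays in $r>r_d$.

*Proof:* The constants below do not depend on $\tau$, $\gamma$ or the solution.

*Step 1: The estimate is accurate near the circle.* Since $|y|\le1$, eventually $|\xi|\le K$. Only late times are considered from now on. By (6), $|\dot y|\le K$ when $r_d/2\le r\le3r_d$. The vector $\tilde\xi=\xi+A^{-1}By$ satisfies
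$$\tau\dot{\tilde\xi}=A\tilde\xi+\tau A^{-1}B\dot y,\qquad C\tilde\xi=C\xi-y.$$
Variation of constants over the preceding time interval of length $r_d/2$ gives
$$|C\xi-y|\le K\tau\qquad\text{whenever }r_d\le r\le2r_d. \tag{13}$$
By (4), (6) and (13), we can fix a small $\delta\in(0,r_d/2)$ such that, for small $\tau$,
$$|r-r_d|\le\delta,\quad |y|\le\delta\quad\Longrightarrow\quad\dot y\ge\frac1{2r_d}. \tag{14}$$

*Step 2: Each visit to the disc lowers $W$.* Suppose the UAV meets the closed disc. It flies straight in the interior, so it reaches a state with $r=r_d$ and $y\ge0$, with $E$ unchanged. By (14), $r$ then increases to $r_d+\delta$, and on this leg
$$y\ge\min\big\{\delta,\sqrt{(r-r_d)/r_d}\big\}.$$
By (7) and (13), $E$ drops on the leg by
$$\gamma\int_{r_d}^{r_d+\delta}r^2C\xi\,dr\ge\gamma(c-K\tau).$$
Throughout the visit and the leg, $0\le r^2S\le K\tau$. Hence, for small $\tau$, the two together lower $W$ by at least $\gamma c/2$. At all other times $W$ is nonincreasing by (12). Since $W$ is bounded below, there are only finitely many late visits. ∎

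**Lemma 5.5.** Let $\gamma=1$, and let $\xi(0)$ be as in Theorem 5.3. There is $\nu_*$ with the following property. For large $r_0$, after a time $t_1=O(\log r_0)$ and until $\nu$ first equals $\nu_*$, there is a function $\tilde\nu=\nu+O(\nu^{-d-1})$ such that
$$\dot{\tilde\nu}=-\tfrac12\operatorname{Re}G(j\nu)+O(\nu^{-d-2}). \tag{15}$$
The constants do not depend on $r_0$ or the initial heading.

*Proof:* *Step 1: $\eta$ becomes small.* The signals $\xi$ and $\dot v$ are bounded, and integration by parts gives
$$|\xi(t)-e^{A_\tau t}\xi(0)|\le K\sup_{[0,t]}|r-r_0|.$$
Let $2\sigma=1+\inf_t Ce^{A_\tau t}\xi(0)$, and fix $T$. While $1+v\ge\sigma$ and $t\le T$, Lemma 4.2 makes the right side $O(1/r_0)$. For large $r_0$, the inequality $1+v\ge\sigma$ therefore persists on $[0,T]$. Taking first $T$ and then $r_0$ large makes $\eta(T)$ as small as desired.

*Step 2: $\eta=O(\nu^{-d})$.* Put $\zeta=\eta-\nu^{-1}\sin\varphi\,B_\tau C\eta$. Since $v=C\eta+O(\nu^{-d})$, equations (9) and (11) give
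$$\dot\zeta=A_\tau\zeta+O\big(|\eta|^2+|\eta|/\nu+\nu^{-d}\big).$$
Use a quadratic Lyapunov norm for $A_\tau$. For small $\eta$ and $\nu\ge\nu_*$, with $\nu_*$ large,
$$\frac d{dt}\|\zeta\|\le-2c\|\zeta\|+K\nu^{-d}.$$
So $\eta$ remains small. Moreover, $z=\nu^d\|\zeta\|$ satisfies $\dot z\le-cz+K$, because $\dot\nu$ is bounded. Since $z(T)=O(r_0^d)$, we have $z\le K$ after a time $t_1=O(\log r_0)$. From then on, $\eta$, $\dot\eta$ and $v$ are $O(\nu^{-d})$.

*Step 3: Averaging.* Write $f_1\simeq f_2$ if $f_1-f_2=\dot U+O(\nu^{-d-2})$ for some $U=O(\nu^{-d-1})$. Let $n\ne0$ and $|p|+|\dot p|=O(\nu^{-d})$. Differentiating $pe^{jn\varphi}/(jn\nu)$ along (9) gives
$$pe^{jn\varphi}\simeq-\Big(pv+\frac{\dot p}{jn\nu}\Big)e^{jn\varphi}. \tag{16}$$
In particular,
$$pe^{jn\varphi}\simeq0\qquad\text{if }n\neq0\text{ and }|p|+|\dot p|=O(\nu^{-d-1}). \tag{17}$$

Put $q=C\eta$ and $g=G(j\nu)$. By (10), $v=q-\operatorname{Re}[ge^{j\varphi}]+O(\nu^{-d-4})$. Hence
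$$\dot\nu\simeq-\tfrac12\operatorname{Re}g-\tfrac12\operatorname{Re}[ge^{2j\varphi}]+q\cos\varphi.$$
It remains to show that the last two terms are $\simeq0$.

Since $\dot g=O(\nu^{-2d-1})$, (16) gives $ge^{2j\varphi}\simeq-gve^{2j\varphi}$. After substituting for $v$, only the harmonics $1,2,3$ occur, and (17) applies to each.

Similarly,
$$q\cos\varphi\simeq-qv\cos\varphi-\nu^{-1}\dot q\sin\varphi,\qquad \dot q=CA_\tau\eta+CB_\tau v\cos\varphi+O(\nu^{-d-1}).$$
After substituting for $\dot q$ and $v$, (17) applies to every nonzero harmonic. The only other term is $\frac12q\operatorname{Re}g$. It is $O(\nu^{-d-2})$, because $\operatorname{Re}g=O(\nu^{-2})$ for every strictly proper real $G$. Thus $\dot\nu\simeq-\frac12\operatorname{Re}g$, which is (15). ∎

*Proof of Theorem 5.2:* Let $H$ be SPR and $\tau<\tau_0$. By Lemma 5.4 and (12), every solution is bounded and $\int^\infty|\xi|^2dt<\infty$. At late times $r>r_d$, so $\xi$, $\dot\xi$ and $\dot y$ are uniformly continuous. Barbalat's lemma [10, Lemma 8.2] gives $\xi\to0$ and then $\dot\xi\to0$. Hence $y\to0$ by (2), and a third application gives $\dot y\to0$. By (6),
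$$|\sin\theta|\to1,\qquad \ell-\frac{\sin\theta}{r}\to0.$$
Since $\ell\ge0$, it follows that $\sin\theta\to1$ and $r\ell\to1$. So $H$ is admissible.

Conversely, suppose that $\operatorname{Re}H(j\mu)<0$ for some $\mu>0$, and put $\nu_1=\mu/\tau$. By (9),
$$\dot\nu=\gamma F(\nu,\varphi)+O(\gamma|\eta|),\qquad F=C\Xi\,\big(\cos\varphi+O_*(\nu^{-2})\big).$$
By the uniform bound in Lemma 4.3, the mean of $F$ over $\varphi$ satisfies
$$\bar F(\nu_1)=-\tfrac12\operatorname{Re}H(j\mu)+O(\tau^2).$$
Fix any sufficiently small $\tau$, and choose $\delta\in(0,1)$ such that $\bar F>0$ on $J=[\nu_1-\delta,\nu_1]$.

Start with $\nu=\nu_1$ and $\eta=0$. Since $\xi$ is bounded independently of $\gamma$, we have $v=O(\gamma)$. By (11), $\eta=O(\gamma)$ as long as $\nu\ge\nu_1-\delta$. Let $U$ be a smooth periodic solution of $\nu U_\varphi=F-\bar F$. While $\nu\in J$,
$$\frac d{dt}(\nu-\gamma U)=\gamma\bar F(\nu)+O(\gamma^2).$$
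For small $\gamma$, this is positive and $2\gamma\max|U|<\delta$. Thus $\nu$ cannot cross $J$ downward, and $r$ stays above $\mu/\tau-2>r_a$. So $H$ is not admissible.

Finally, the frequency conditions after Definition 2.1 are open among filters of a given order. If $H$ is not SPR, the filters $H(s-\lambda)/H(-\lambda)$ are not PR and tend to $H$ as $\lambda\downarrow0$. This proves the last assertion. ∎

*Proof of Theorem 5.3:* On $[0,t_1]$ the range changes by $O(\log r_0)$. Afterwards, since $d+2\ge m+1$, (15) gives
$$\frac d{dt}\tilde\nu^{\,m+1}=-\frac{m+1}{2}\kappa+O(1/\nu).$$
Enlarge $\nu_*$ so that the error is less than half the main term in magnitude. If $\kappa<0$, then $\tilde\nu$ increases to infinity and $\nu$ never reaches $\nu_*$. If $\kappa>0$, then $\tilde\nu$ decreases until $\nu=\nu_*$. Integrating and using $r=\tilde\nu+O(1/\nu)$ proves (a), and proves (b) with $r_*=\nu_*+1$. ∎

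## VI. The Backward Difference and Its Stable Orbits

The estimate (3) vanishes on every motion whose range has period $h/n$. By Lemma 4.1, for each large integer $n$ the closed loop therefore has the exact solution
$$\Gamma_n:\qquad \nu\equiv\frac{2\pi n}{h},\qquad v\equiv0.$$
On $\Gamma_n$ the range is $2\pi n/h+O(1/n)$, and the UAV completes $n$ loops in time $h$.

**Theorem 6.1.** Consider (1), (3), (4) with any $h>0$, and fix $\sigma\in(0,1)$. There are $n_0$, $K$ and $c$ such that, for $n\ge n_0$, every solution with
$$v(0)\ge-1+\sigma,\qquad |hr(0)-2\pi n|\le(1-\sigma)\pi$$
satisfies
$$\Big|\nu(t)-\frac{2\pi n}{h}\Big|+|v(t)|\le Ke^{-ct/n}\qquad\text{for all }t\ge0.$$

These intervals of initial ranges cover a fraction $1-\sigma$ of all large ranges.

*Proof:* Put $N=2\pi n/h$, $\varepsilon=1/N$ and $x=h(\nu-N)$. We work up to the first time at which $|x|=\pi$. Step 4 shows that this time is infinite.

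*Step 1: The UAV starts looping.* For $0\le t\le h$, the Lipschitz history gives
$$r(t-h)-r(0)\le\min\{h-t,\ (1-\sigma)h+t\}\le(1-\sigma/2)h.$$
Hence $1+v\ge\sigma/4$ as long as $|r-r(0)|\le\sigma h/4$. Also $|\dot v|\le2/h$. By Lemma 4.2 and continuation, $r-r(0)=O(\varepsilon)$ on each fixed interval $[0,T]$. Applying that lemma on the windows $[t-h,t]$, and continuing again, gives $|v|\le K\varepsilon$ for $t\ge h$, with $K$ independent of $T$.

Lift $\varphi$ continuously to the real line, and define
$$w=Nhv,\qquad X=N\big(\nu(t)-\nu(t-h)\big),\qquad \Delta=\varphi(t)-\varphi(t-h)-2\pi n.$$
By (9), all three are bounded for $t\ge2h$, uniformly in $n$.

*Step 2: Averaged equations.* By (8),
$$\begin{aligned}w&=N\big[R(\nu,\varphi)-R(\nu-\varepsilon X,\varphi-\Delta)\big]\\&=X+(\cos\Delta-1)\sin\varphi-\sin\Delta\cos\varphi+O\big(\varepsilon(|X|+|\Delta|)\big).\end{aligned} \tag{18}$$
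For $t\ge4h$, let $M=\sup_{[t-2h,t]}(|X|+|\Delta|)$, and let $\mathcal A$ denote the average over $[t-h,t]$. On $[t-2h,t]$ we have $w=O(M)$, so $x$ varies there by $O(\varepsilon M)$. Integrating (9) gives
$$X=\mathcal A[w\cos\varphi]+O(\varepsilon M),\qquad \Delta=x+\mathcal A[w]+O(\varepsilon M).$$
Equation (9) also gives $|\dot X|+|\dot\Delta|=O(M)$ and $\dot\varphi=N+O(1)$ on $[t-h,t]$. Substitute (18). One integration by parts shows that each nonzero harmonic of $\varphi$ contributes $O(\varepsilon M)$. Therefore
$$X=-\tfrac12\mathcal A[\sin\Delta]+O(\varepsilon M),\qquad \Delta=x+\mathcal A[X]+O(\varepsilon M). \tag{19}$$

*Step 3: Contraction.* Let $u(x)$ solve Kepler's equation $u+\frac12\sin u=x$. This function is odd, increasing and Lipschitz, and $u(\pi)=\pi$. Put
$$e_1=\Delta-u(x),\qquad e_2=X+\tfrac12\sin u(x).$$
By (19),
$$|e_1|\le\mathcal A|e_2|+K\varepsilon M,\qquad |e_2|\le\tfrac12\mathcal A|e_1|+K\varepsilon M.$$
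Let $z=\max\{|e_1|,\sqrt2|e_2|\}$ and $Z=\sup_{[t-2h,t]}z$. Then
$$z\le Z/\sqrt2+K\varepsilon M,\qquad M\le K(Z+|x|+\varepsilon M).$$
For large $n$, it follows that
$$z(t)\le\tfrac34Z(t)+K\varepsilon|x(t)|. \tag{20}$$
The definition of $X$ also gives the exact relation
$$x(t)=x(t-h)+h\varepsilon\big[e_2(t)-\tfrac12\sin u(x(t))\big]. \tag{21}$$

*Step 4: Convergence.* Put $x_*=(1-\sigma/2)\pi$. Choose $c_0>0$ such that $\frac12\sin u(x)\ge c_0x$ on $[0,x_*]$, and let $\delta=c_0x_*/4$. Iterating (20) yields a time $T\ge4h$, independent of large $n$, such that $z<\delta$ on $[T-2h,T]$. By Step 1, $|x|<x_*$ on $[0,T]$ for large $n$.

Let $\beta(t)=e^{-c_0\varepsilon(t-T)/2}$. We claim that
$$z<\delta\beta\quad\text{and}\quad|x|<x_*\beta\qquad\text{for }t\ge T-2h.$$
Suppose that $t>T$ is the first time of failure. By (20),
$$z(t)\le\big(\tfrac34\delta e^{c_0\varepsilon h}+K\varepsilon x_*\big)\beta(t)<\delta\beta(t).$$
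So $|x(t)|=x_*\beta(t)$. Multiplying (21) by the sign of $x(t)$ gives
$$|x(t)|\le x_*\beta(t)\big(e^{c_0\varepsilon h/2}-\tfrac34c_0\varepsilon h\big)<x_*\beta(t)$$
for large $n$, a contradiction.

The claim gives the stated bound on $\nu$. The bound on $v$ follows from (18), since $|X|+|\Delta|\le K(z+|x|)$. ∎

## VII. The Saturated Algorithm and Its Capture Range

Now consider (5), with an unattenuated estimator started at rest:
$$v(t)=\int_0^{t/\tau}\chi(u)\,y(t-\tau u)\,du. \tag{22}$$
Here $\chi$ is the impulse response of a filter $H$, or the indicator of $[0,1]$. The latter gives (3) with $h=\tau$ and a constant history. Define
$$\bar u=\int_0^\infty u\chi(u)\,du,\qquad \varsigma=\int_0^\infty(u-\bar u)^2\chi(u)\,du.$$
Then $|H(j\mu)|^2=1-\varsigma\mu^2+O(\mu^4)$. The number $\varsigma$ can have either sign.

**Theorem 7.1.** Consider (1), (5), (22). Fix $r_1>r_d$ and $\theta_1\in(0,\pi)$. There are $\tau_0$ and $K$ such that the following hold for $\tau<\tau_0$.

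(a) If $\varsigma<0$, every solution reaches $r\le r_1$.

(b) If $\varsigma>0$, put
$$r_c=\frac{r_d}{k_s\tau\sqrt\varsigma}.$$
Every solution with $r(0)\le r_c-K$ reaches $r\le r_1$. Every solution with $r(0)\ge r_c+K$ and $\theta_1\le|\theta(0)|\le\pi$ stays on one fixed circle of radius $1/k_s$ for all $t\ge\theta_1/(4k_s)$.

*Proof:* Let $\rho=1/k_s<r_d$ and $t_1=\theta_1/(4k_s)$. While $r>r_d$, both $|\dot\theta|$ and $|\dot y|$ are at most $2k_s$. Since $\chi$ decays exponentially,
$$|v-y|\le K\tau\qquad\text{for }t\ge t_1/2, \tag{23}$$
provided $r>r_d$ up to time $t$. Let $D$ be the distance from the target to the center of the UAV's right-turning circle of radius $\rho$. By (6),
$$D^2=r^2+\rho^2-2\rho r\sin\theta,\qquad \frac d{dt}D^2=2ry(1+\rho\omega). \tag{24}$$

*Step 1: Circles on which the UAV can remain.* Consider a motion with $\omega\equiv-k_s$ and $r\ge r_1$ for all real $t$. Let $\bar v$ be the periodic filter response. Define the *margin* of the circle as $\min_t(\bar v+\ell/r)$.

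Along this motion $\theta$ decreases through all angles. The derivatives of $y=-\cos\theta$ are bounded uniformly in $D$, and $\ddot y=k_s^2+O(|\theta|)$ for $\theta\in[-\pi,\pi]$. Taylor's formula gives
$$\bar v(t+\tau\bar u)=y(t)+\tfrac12\varsigma\tau^2\ddot y(t)+O(\tau^3).$$
Since $1-\cos\theta\ge c\theta^2$, it follows that
$$\min_t\bar v=-1+\tfrac12\varsigma k_s^2\tau^2+O(\tau^3),$$
uniformly in $D$.

If $\varsigma<0$, the margin is therefore negative. If $\varsigma>0$, the increasing function $\ell/r=\sqrt{1-r_d^2/r^2}$ equals $-\min\bar v$ at a range $r_c+O(1)$, where its slope is of order $\tau^3$. Also $|r-D|\le\rho$. So there is $K_1$ such that the margin is negative for $D\le r_c-K_1$, and at least $c\tau^3$ for $D\ge r_c+K_1$. Take $K=K_1+t_1+\rho$ in the statement.

*Step 2: Capture.* Suppose that $r>r_1$ for all $t\ge0$. For $t\ge t_1$, the condition $\omega\ne-k_s$ requires $v\le-\ell/r$, and hence $y\le-c$ by (23). By (24), $D$ is then nonincreasing and
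$$\int_{t_1}^\infty(\omega+k_s)\,dt<\infty. \tag{25}$$
A sequence of time shifts of $(r,\theta)$ therefore converges locally uniformly to a circular motion as in Step 1, with $D\le r(0)+t_1+\rho$. The corresponding shifts of $v$ converge to $\bar v$.

If $\varsigma<0$, or if $\varsigma>0$ and $r(0)\le r_c-K$, this circle has negative margin. Then $\omega=k_s$ on infinitely many disjoint intervals of a fixed length, which contradicts (25).

*Step 3: Failure of capture.* Let $\varsigma>0$, $r(0)\ge r_c+K$ and $|\theta(0)|\ge\theta_1$. On $[0,t_1]$ we have $y\ge-\cos(\theta_1/2)$ and $\ell/r=1-O(\tau^2)$. By (23), $\omega=-k_s$ on $[t_1/2,t_1]$. The circle flown on this interval has $D\ge r_c+K_1$.

For $t\ge t_1$, as long as the UAV remains on this circle, $|v-\bar v|=O(e^{-c/\tau})$. This is smaller than the margin, so $\omega$ never switches. ∎

## VIII. Examples

We return to physical units and take the parameters of [1]: $V=1$, $r_d=10$, $k=0.01$ and $k_s=0.12$. The entries below are evaluations of the theorems, not simulations. Each estimator starts at rest with $\gamma=1$. The convergence entries and the last column assume small $\tau$. Escape assumes a large initial range, and "capture" means reaching a prescribed $r_1>r_d$.

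| Estimator | Smooth algorithm (4) | Saturated algorithm (5) |
|---|---|---|
| $\dfrac1{1+s}$ | Global convergence | Capture range about $83/\tau$ |
| $\dfrac1{1+s+s^2}$ | Escape, $r\sim(3750\,t/\tau^2)^{1/3}$ | Capture from every range |
| Backward difference, $h=\tau$ | Attracting orbits near $314n/\tau$ for all large $n$ | Capture range about $289/\tau$ |
| $\dfrac{1+2s}{(1+s)^2}$ | Global convergence | Capture from every range |

Each of the first two filters succeeds with one algorithm and fails with the other. The last succeeds with both, since
$$\operatorname{Re}H(j\mu)=\frac{1+3\mu^2}{(1+\mu^2)^2},\qquad \varsigma=-2.$$

Convergence under (4) can still be slow. For the first-order filter, Theorem 5.3 gives an approach time asymptotic to $\frac83k^2V\tau^2r_0^3$, compared with $r_0/V$ for straight flight.

## IX. Conclusion and Future Work

Stability and speed of a linear range-rate filter are not enough to preserve the global behavior of the algorithms in [1]. For the smooth algorithm, the admissible filters lie between the SPR and PR classes, and common estimators produce escape or infinitely many spurious orbits. For the saturated algorithm, the low-frequency magnitude response of a fast filter sets the capture range.

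Three cases remain open: filters that are PR but not SPR, a complete classification when only $\gamma=1$ is required, and the case $\varsigma=0$. Theorem 7.1 also does not describe the motion after capture. The failures of the smooth algorithm use its turn rate of order $2kVr$ at long range, so they do not automatically carry over to bounded variants such as [2]. The effects of actuator limits and measurement noise on these orbits are left for future work.
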